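# Logarithmic Cooling of the SAME Algorithm on General State Spaces: Limit Laws and Critical Constants

Claude

*Autonomous unpublished manuscript*

## Summary

The SAME algorithm searches for the marginal maximum *a posteriori* estimate of a hidden Markov model by Gibbs sampling with $\gamma(i)$ copies of the latent path at iteration $i$. Doucet & Robert proved its convergence for finite-state conjugate models with nondegenerate modes, when $\gamma(i)$ is the integer part of $c\log(i+\gamma_0)$ and $c$ is suitably small. We describe its asymptotic law, in total variation, for all but countably many $c>0$. This law is a mixture, with fixed weights, of the powered posterior conditioned on valleys of depth $1/c$, where depth is measured by a Chernoff exponent. We assume only a bounded posterior density and an $L^1$ compactness condition, which is automatic for finitely many states. Continuous states, non-conjugate priors and degenerate or boundary modes are allowed. We also obtain a formula for the critical depth $D$. The algorithm tracks the powered posterior from every initial distribution if $cD<1$. If $cD>1$ and $\gamma_0$ is large, it fails to do so from some initial distribution. Both outcomes occur when $cD=1$.

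*Some key words:* Chernoff information; Critical depth; Data augmentation; Hidden Markov models; Maximum a posteriori; Simulated annealing.

## 1 Introduction

### 1.1 Background

The posterior density $p(\theta|y)$ of the parameter of a hidden Markov model (HMM) is an integral over the latent path, and is usually multimodal. State augmentation for marginal estimation (SAME) maximises it by replicating that path (Doucet, Godsill & Robert, 2002; see also Robert & Titterington, 1998). With $n$ replicas, a Gibbs sampler has marginal target $q_n\propto p^n(\theta|y)$, so that $n$ acts as an inverse temperature.

Doucet & Robert (2000) considered the schedules

$$\gamma(i)=\max\left[1,\lfloor c\log(i+\gamma_0)\rfloor\right],\qquad c,\gamma_0>0, \tag{1}$$

and proved that the law $\mu_i$ of the $i$th iterate satisfies

$$\lim_{i\to\infty}\|\mu_i-q_{\gamma(i)}\|=0 \tag{2}$$

in total variation when $1/c=(1+\varepsilon)\log(1/\delta)$, $0<\varepsilon<1$. Here $\delta$ comes from a uniform minorization of the kernel. Their theorem requires finitely many hidden states, exponential families with conjugate priors, finitely many interior global modes with nonsingular Hessians, and an entropy condition. It says nothing about larger $c$.

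Replication was subsequently used in Metropolis algorithms by Gaetan & Yao (2003) and Müller, Sansó & De Iorio (2004), for latent state models by Jacquier, Johannes & Polson (2007), and in particle methods by Johansen, Doucet & Davy (2008). Andrieu & Doucet (2000) analysed a different annealing algorithm for HMM's. To our knowledge, this literature identifies neither the critical value of $c$ for SAME nor the behaviour of the algorithm beyond it.

More is known for classical annealing. The critical constant is an energy barrier on finite sets (Hajek, 1988; Holley & Stroock, 1988) and for diffusions on compact manifolds (Holley, Kusuoka & Stroock, 1989). Fournier & Tardif (2021) proved convergence up to this constant in $\mathbb R^d$ for smooth coercive potentials under a mere integrability condition, and Journel & Monmarché (2022) treated kinetic diffusions. Miclo (1995) studied schedules that cool too fast. These results do not cover SAME, whose moves are nonlocal and depend on the completed model as well as on $p(\theta|y)$.

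### 1.2 Resolution

The sampler can pass from $\theta$ to $\theta'$ when the replicas fail to discriminate between the two values. The relevant quantity is thus the error of a test between two product measures, whose exponent was found by Chernoff (1952). We use this exponent to define barriers, valleys and a critical depth $D$.

Assume that the posterior density is bounded and that the compactness condition of §4.1 holds. Theorem 1 gives the asymptotic law of the algorithm under (1) for every $c$ outside a countable set. Theorem 2 shows that $1/D$ is the threshold for (2) to hold for all $\gamma_0$ and all initial distributions. It also gives a constant $D_0\le D$ that governs convergence in probability to the maximal posterior value under arbitrary nondecreasing schedules, and which is sharp when the completed density is positive. Since $D\le\log(1/\delta)$, the theorem of Doucet & Robert (2000) is a special case. We do not decide the critical schedules themselves, and §5.3 shows that $D$ alone cannot do so.

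The proofs use no minorization, drift condition or derivative. They combine a path argument in the manner of Holley & Stroock (1988) with a discrete-time entropy inequality of the kind used by Miclo (1997). Escape to infinity is prevented by a monotone functional. This step is inspired by the unnormalised entropy estimate of Fournier & Tardif (2021), although our functional is different.

### 1.3 Plan

Sections 2 and 3 describe the model and the algorithm. Section 4 defines the barriers and states the main bounds and theorems. Section 5 treats conjugate finite-state models, two continuous-state models and a borderline example. The general results are proved in the Appendix.

## 2 Estimation in general HMM's

The data $y=y_{1:T}$ are fixed, and $x=x_{1:T}\in\mathsf X$ denotes the whole latent path. The spaces $\Theta$ and $\mathsf X$ are standard Borel, with $\sigma$-finite reference measures $d\theta$ and $dx$. The completed posterior is the jointly measurable probability density

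$$p(\theta,x|y)\propto p(\theta)\,p(x_1|\theta)\prod_{t=2}^Tp(x_t|x_{t-1},\theta)\prod_{t=1}^Tp(y_t|y_{1:t-1},x_t,\theta).$$

The factorisation matters only for simulation, so our results apply equally to other latent variable models.

We remove from $\Theta$ the points where $p(\theta|y)=\int p(\theta,x|y)\,dx$ is zero or infinite. Maximum *a posteriori* (MAP) estimation seeks values of $\theta$ at which $p(\theta|y)$ approaches

$$p^*=\operatorname{ess\,sup}_\theta\,p(\theta|y).$$

The supremum need not be attained in $\Theta$.

## 3 Annealing by state augmentation

### 3.1 The replicated model

For $\mathbf x=\{x(1),\dots,x(n)\}\in\mathsf X^n$, consider the density

$$q_n(\theta,\mathbf x)\propto\prod_{k=1}^np\{\theta,x(k)|y\}. \tag{3}$$

It is well defined when $p^*<\infty$, and its $\theta$-marginal is $q_n\propto p^n(\theta|y)$.

### 3.2 The algorithm

A *schedule* is a nondecreasing unbounded sequence of positive integers $\gamma(i)$. It is *regular* if $\gamma(2i)-\gamma(i)$ is bounded. The schedules (1) are regular, with $\log i/\gamma(i)\to1/c$.

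---

1. Draw $\theta^{(0)}$ from a distribution $\mu_0$.
2. For $i\ge1$, with $n=\gamma(i)$:
   - draw $x(1),\dots,x(n)$ independently from $p(x|\theta^{(i-1)},y)$;
   - draw $\theta^{(i)}$ from the conditional distribution $q_n(\theta|\mathbf x)$ of (3).

---

If the last conditional cannot be normalised, we draw from $q_1$ by convention. Write $K_n$ for the resulting kernel on $\Theta$. It is reversible with respect to $q_n$ (Liu, Wong & Kong, 1994), and $\mu_i=\mu_{i-1}K_{\gamma(i)}$ has a density for every $i\ge1$.

### 3.3 Implementation

We assume that both draws are exact. For finite-state and linear Gaussian models, the paths are obtained by forward filtering and backward sampling (Carter & Kohn, 1994; Chib, 1996).

The convergence statements (a) and (c) of Theorem 2 also hold for approximate kernels whose total variation errors, maximised over $\theta$, are summable in $i$. Indeed, the approximate chain can be coupled with an exact chain from iteration $k$ onwards, with a failure probability that vanishes as $k\to\infty$.

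## 4 Convergence properties

### 4.1 Assumptions

**Assumption 1.** $p^*<\infty$.

The algorithm sees a parameter value only through the function

$$v_\theta=p(\theta,\cdot\,|y)/p^*\in L^1(dx).$$

For a nonnegative nonzero $v\in L^1(dx)$, put $U(v)=-\log\int v$. We write $U(\theta)=U(v_\theta)=\log\{p^*/p(\theta|y)\}$ and $m(d\theta)=p^*d\theta$.

Let $\mathcal V$ be the set of nonnegative nonzero $v$ such that $m\{\theta:v_\theta\in O\}>0$ for every $L^1$ neighbourhood $O$ of $v$. We give $\mathcal V$ the $L^1$ topology. By separability, $v_\theta\in\mathcal V$ for almost every $\theta$. A subset $A$ of $\mathcal V$ is identified with $\{\theta:v_\theta\in A\}$ whenever it is measured.

**Assumption 2.** For each finite $a\ge0$, the set $\mathcal V_a=\{v\in\mathcal V:U(v)\le a\}$ is compact.

Both assumptions are in force from now on. They imply that $\min_{\mathcal V}U=0$, and $\mathcal V_0$ plays the role of the set of MAP estimates.

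If $\mathsf X$ is finite, Assumption 2 is automatic, since $\mathcal V_a$ is closed and bounded in a finite-dimensional space. Assumption 1 then follows from the first assumption of Doucet & Robert (2000), namely that each $p(\theta|x,y)$ is bounded. For general $\mathsf X$, Assumption 2 holds if $\theta\mapsto v_\theta$ is continuous and the sets $\{\theta:p(\theta|y)\ge\eta\}$, $\eta>0$, are relatively compact.

We call the model *positive* if $p(\theta,x|y)>0$ almost everywhere. Positivity is assumed only where stated.

### 4.2 Barriers and valleys

For $v,w\in\mathcal V$, define the Chernoff height

$$H(v,w)=-\log\inf_{0<\lambda<1}\int v^\lambda w^{1-\lambda}\,dx \tag{4}$$

and the communication height

$$G(v,w)=\inf\max_{1\le r\le k}H(v_{r-1},v_r). \tag{5}$$

The infimum in (5) is over $k\ge1$ and all chains $v=v_0,\dots,v_k=w$ in $\mathcal V$. The two critical depths are

$$D=\sup_{v,w\in\mathcal V}\{G(v,w)-U(v)-U(w)\},\qquad D_0=\sup_{v\in\mathcal V}\,\min_{w\in\mathcal V_0}\{G(v,w)-U(v)\}. \tag{6}$$

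They satisfy $0\le D_0\le D\le\infty$.

For $U(v)<b<\infty$, let $\mathcal C(v,b)=\{w\in\mathcal V:G(v,w)\le b\}$. Given $0<h<\infty$, call $v$ a *bottom* if it minimises $U$ on $\mathcal C\{v,U(v)+h\}$, and call that set an *$h$-valley*. The distinct $h$-valleys form a finite or countable disjoint family $A_1,A_2,\dots$. There is exactly one if and only if $h\ge D$, and all of them meet $\mathcal V_0$ if and only if $h\ge D_0$.

Finally, let $\mathcal H$ be the set of finite positive values of $G(v,w)-U(v)$, where $v$ is a local minimiser of $U$ on $\mathcal V$ and $U(w)\le U(v)$. This set of critical values is countable and contained in $(0,D]$. These facts are proved in Appendix A-1.

### 4.3 Transition kernels and limit distributions

Put $v^{\otimes n}(\mathbf x)=\prod_kv\{x(k)\}$. The measure $M_n(d\theta,d\mathbf x)=v_\theta^{\otimes n}(\mathbf x)\,m(d\theta)\,d\mathbf x$ is a multiple of (3). Its $\theta$-marginal $m_n=e^{-nU}m$ has mass at most one, and $m_1=q_1$. With conditional expectations taken under (3), define

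$$\mathcal E_n(f)=\int\{f(\theta)-E(f|\mathbf x)\}^2\,dM_n,\qquad Q_n(A,B)=\int_AK_n(\theta,B)\,m_n(d\theta).$$

Two bounds, proved in Appendix A-3, show that $G$ is the right notion of barrier. First, if $G(v,w)<b<\infty$, there are open neighbourhoods $O$ of $v$ and $O'$ of $w$, of finite measure, and constants $C,n_0$ such that

$$\int_O\int_{O'}\{f(\theta)-f(\theta')\}^2\,m(d\theta')\,m(d\theta)\le Ce^{nb}\,\mathcal E_n(f) \tag{7}$$

for all bounded $f$ and all $n\ge n_0$. Secondly, if $A=\mathcal C(v,b)$ and $0\le b'<b$, there is a constant $C$ such that

$$Q_n(A,A^c)\le Ce^{-nb'}\qquad(n\ge1). \tag{8}$$

To handle changes in $n$, fix $a>0$ and define

$$\kappa_n^a=e^{(n-1)a}m_n,\qquad\Phi_n^a(\mu)=(\mu-\kappa_n^a)^+(\Theta)+\kappa_n^a(U>a).$$

Appendix A-4 shows that, for every schedule and $i\ge2$,

$$\mu_i(U>a)\le\Phi^a_{\gamma(i)}(\mu_i)\le\Phi^a_{\gamma(i)}(\mu_{i-1})\le\Phi^a_{\gamma(i-1)}(\mu_{i-1}). \tag{9}$$

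It also shows that, if $k\ge1$ and $\mu_k(A)=1$,

$$\Pr\{\theta^{(i)}\notin A\text{ for some }i>k\}\le\Phi^a_{\gamma(k)}(\mu_k)+\sum_{i>k}e^{a\gamma(i)}Q_{\gamma(i)}(A,A^c). \tag{10}$$

These bounds lead to our two theorems, proved in Appendices A-5 and A-6. We use the norm $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$.

**Theorem 1** *Let Assumptions 1 and 2 hold. Let $\gamma$ be a regular schedule with $\log i/\gamma(i)\to h\in(0,\infty)\setminus\mathcal H$, and let $A_1,A_2,\dots$ be the $h$-valleys. For every $\mu_0$ there are weights $\omega_j\ge0$, with sum one, such that*

$$\lim_{i\to\infty}\Big\|\mu_i-\sum_j\omega_j\,q_{\gamma(i)}(\cdot\,|A_j)\Big\|=0. \tag{11}$$

*If the model is positive, every $\omega_j$ is positive.*

**Theorem 2** *Let Assumptions 1 and 2 hold, let $\gamma$ be a schedule, and put*

$$\underline h=\liminf_{i\to\infty}\frac{\log i}{\gamma(i)},\qquad\overline h=\limsup_{i\to\infty}\frac{\log i}{\gamma(i)}.$$

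*(a) If $\gamma$ is regular and $\underline h>D$, then (2) holds for every $\mu_0$. The same is true, even when $D=\infty$, if $\gamma$ is regular, $\underline h=\infty$ and $G$ is finite everywhere.*

*(b) If $\overline h<D$, then for every large $k$ there is a distribution of $\theta^{(k)}$ such that the chain started from it at iteration $k$ satisfies $\limsup_i\|\mu_i-q_{\gamma(i)}\|\ge1/3$. For the schedules (1) with $cD>1$ and $\gamma_0$ large enough, one may take $k=0$.*

*(c) If $\overline h>D_0$, then $p(\theta^{(i)}|y)\to p^*$ in probability for every $\mu_0$.*

*(d) If $\overline h<D_0$ and the model is positive, then $\Pr\{\limsup_ip(\theta^{(i)}|y)<p^*\}>0$ for every $\mu_0$.*

The second half of (a) requires no knowledge of any constant: $\gamma(i)=\lceil\{\log(i+1)\}^{1/2}\rceil$ gives (2) whenever $G$ is finite. Part (d) applies to linear schedules in every positive model with $D_0>0$.

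### 4.4 The value of the critical depth

The next result, proved in Appendix A-7, relates $D$ to more familiar quantities.

**Proposition 1** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that $K_n(\theta,\cdot)\ge M\delta^n\nu_n$ for all $\theta$ and all large $n$, where $M>0$, $0<\delta<1$ and the $\nu_n$ are probability measures. Then $D\le\log(1/\delta)$.*

*(b) If $\mathsf X$ is finite, then $D\le\max_x\log\{1/w(x)\}$ for every $w\in\mathcal V$. In particular, $D<\infty$ for every positive finite-state model.*

*(c) Suppose that $\Theta$ is an open convex subset of $\mathbb R^d$, that $m$ charges every nonempty open set, that $\theta\mapsto v_\theta$ is continuous, and that $\log p(\theta,x|y)$ is concave in $\theta$ for each $x$. Let $\Gamma(\theta,\theta')$ be the infimum, over continuous paths from $\theta$ to $\theta'$, of the maximum of $U$ on the path. Then*

$$G(v_\theta,v_{\theta'})=\Gamma(\theta,\theta'),\qquad D=\sup_{\theta,\theta'}\{\Gamma(\theta,\theta')-U(\theta)-U(\theta')\}.$$

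In (c), $m$ need not be Lebesgue measure. Concavity may therefore be checked after any homeomorphic change of coordinates, carrying $m$ along and inserting no Jacobian. Under (c), $D$ is the classical critical depth of the marginal posterior, so all such augmentations have the same threshold.

## 5 Applications

### 5.1 Finite-state models

Consider any positive finite-state model with bounded posterior density. By Theorem 2 and Proposition 1(b), the schedules (1) give (2) throughout the nonempty range $cD<1$. Conjugacy, smoothness and conditions on the modes are unnecessary. This matters in practice, since a flat Dirichlet prior can put the mode at a vanishing transition probability.

Doucet & Robert (2000) considered Gaussian mixtures, Markov-modulated Poisson processes and switching autoregressions, and in each case had to suppose that the modes were interior and nondegenerate. Take their priors, with Dirichlet parameters and Poisson prior shape at least one. The posterior densities are then bounded, so our theorems apply without that supposition.

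If the law of $x_1$ in the Markov models is fixed, as the Dirichlet update presumes, Proposition 1(c) applies too. Use as coordinates the weights or transition probabilities, the Poisson intensities, and the pairs $(\beta_j/\sigma_j^2,1/\sigma_j^2)$, where $\beta_j$ is the mean or regression vector in state $j$. The completed log posterior is then a sum of affine terms, nonnegative multiples of logarithms, and negatives of quadratic-over-linear functions, so it is concave. In particular, if the upper level sets of $p(\theta|y)$ are path connected, then $D=0$ and every $c>0$ is admissible.

Label switching explains why Theorem 2(b) cannot be stated for every initial law. Suppose that the completed posterior, the reference measures and $\mu_0$ are invariant under relabelling, and that relabelling acts transitively on $\mathcal V_0$. If $h>D_0$ in Theorem 1, the valleys are permuted transitively. The weights $\omega_j=\lim_i\mu_i(A_j)$ are then equal, as are the masses $q_n(A_j)$, whose sum tends to one. Hence (11) reduces to (2), even if $h<D$.

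### 5.2 Continuous-state models

Let $x_0=0$ and $x_t=\phi x_{t-1}+\sigma\eta_t$. Consider the linear and stochastic volatility observation equations

$$y_t=x_t+\tau\epsilon_t\qquad\text{and}\qquad y_t=\tau e^{x_t/2}\epsilon_t,$$

with independent standard normal noises. In the second model, suppose that no $y_t$ is zero. Give $(\phi,\sigma^2)$ a proper normal-inverse gamma prior and $\tau^2$ an independent proper inverse gamma prior.

The density $p(y|x,\theta)$ is bounded by $(2\pi\tau^2)^{-T/2}$ in the first model and by $\prod_t|y_t|^{-1}$ in the second. Multiplied by the prior, either bound tends to zero outside compact subsets of $\Theta=\mathbb R\times(0,\infty)^2$. Scheffé's lemma for $p(x|\theta)$ and dominated convergence show that $\theta\mapsto v_\theta$ is continuous. Thus Assumptions 1 and 2 hold, $\mathcal V=\{v_\theta:\theta\in\Theta\}$, and $G$ is finite because each $v_\theta$ is positive. Both theorems apply, and every regular schedule with $\gamma(i)=o(\log i)$ gives (2). Proposition 1(c) holds in the coordinates $(\phi/\sigma^2,1/\sigma^2,1/\tau^2)$.

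In the linear model we also have $D<\infty$. The gradient of $U$ is rational in $(\phi,\sigma^2,\tau^2)$. Its zero set is therefore semialgebraic, and so is a finite union of connected smooth manifolds (Bochnak, Coste & Roy, 1998, §2.9). Since $U$ is constant on each of them, all local minimisers lie in some $\mathcal V_a$. By (V1) of Appendix A-1 with $h=1$, every $v$ satisfies $G(v,w)\le U(v)+1$ for some local minimiser $w$. Hence $D\le\max(1,\max_{\mathcal V_a\times\mathcal V_a}G)<\infty$.

### 5.3 A non-conjugate example at the critical schedule

Take $\Theta=(0,1)\cup(2,3)$ with Lebesgue measure, $\mathsf X=\{1,2,3\}$, and

$$v_\theta=\tfrac14\big(2-g(\theta),\,g(\theta),\,0\big)\ \text{ on }(0,1),\qquad v_\theta=w=\tfrac14(0,1,3)\ \text{ on }(2,3),$$

where $g:(0,1)\to(0,1]$ is continuous with supremum one. On $(0,1)$ we have $U=\log2$ and $H(v_\theta,w)=\log\{4/g(\theta)\}$. Thus $G=\log2$ within the first interval and $G=\log4$ between the intervals. It follows that $D=D_0=\log2$, although no continuous path joins the intervals. In general, then, $G$ cannot be replaced by $\Gamma$.

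Now take the critical schedule $\gamma(i)=\lfloor\log_2(i+3)\rfloor$, which uses each $n\ge2$ exactly $2^n$ times. The chain can change interval only when every replica equals 2.

If $g\equiv1$, an iteration at level $n$ leaves $(0,1)$ with probability $2^{-n}/2$ and leaves $(2,3)$ with probability $4^{-n}/2$. Summed over iterations, the first series diverges and the second converges. The chain therefore settles in $(2,3)$ almost surely. Its conditional law on that interval is uniform, so (2) holds from any start.

If $g(\theta)=1-\theta^{1/2}$, start from the uniform law on $(0,1)$. This is the restriction to $(0,1)$ of a $K_n$-invariant measure for each $n$, so it dominates the law of the chain killed on leaving $(0,1)$ at all times. The probability of ever leaving is at most

$$\sum_{n\ge2}2^n\int_0^1\{g(\theta)/2\}^n\,d\theta=\sum_{n\ge2}\frac2{(n+1)(n+2)}=\frac23,$$

and (2) fails. Both outcomes thus occur at $cD=1$, and the exclusion of $\mathcal H$ from Theorem 1 cannot be dropped.

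## Appendix

Constants denoted by $C$ may change from line to line, but never depend on $n$, $i$ or $f$. Nonempty open subsets of $\mathcal V$ have positive $m$-measure. Since $m_1$ is a probability measure,

$$m(U\le a)\le e^a,\qquad m_n(U\ge a)\le e^{-(n-1)a}. \tag{12}$$

In particular, small neighbourhoods have finite measure.

Suppose that the infimum $u$ of $U$ on a Borel set $A\subset\mathcal V$ is attained at an interior point of $A$. Then $m(A\cap\{U<u+\eta\})>0$ for all $\eta>0$. With (12), this gives the first two of the statements

$$m_n(A)=e^{-nu+o(n)},\qquad q_n(U>u+\eta\,|A)\to0,\qquad\|q_{n+1}(\cdot|A)-q_n(\cdot|A)\|\to0. \tag{13}$$

The third follows because the density of $q_{n+1}(\cdot|A)$ with respect to $q_n(\cdot|A)$ is proportional to $e^{u-U}$, which is at most one and tends to one in probability.

### A-1: Properties of the valleys

Hölder's inequality and $v^\lambda w^{1-\lambda}\ge\min(v,w)$ give

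$$\max\{U(v),U(w)\}\le G(v,w)\le H(v,w)\le-\log\int\min(v,w). \tag{14}$$

Hence $H(v',v'')\to U(v)$ as $v',v''\to v$. The function $G$ is symmetric, and concatenation of chains gives

$$G(v,w)\le\max\{G(v,z),G(z,w)\}. \tag{15}$$

Thus $G(v',w')\le\max\{H(v',v),G(v,w),H(w,w')\}$, and likewise with primed and unprimed points exchanged. Together with (14), this shows that $G:\mathcal V^2\to[0,\infty]$ is continuous. It also shows that $G$ is constant near any pair with $G(v,w)>\max\{U(v),U(w)\}$.

Consequently, $A=\mathcal C(v,b)$ is a compact subset of $\mathcal V_b$, and each of its points with $U<b$ is interior. So $\mathcal V_{b'}\setminus A$ is compact for $b'<b$. By (15), $H>b$ on $A\times(\mathcal V\setminus A)$.

Fix $0<h<\infty$.

**(V1)** *Each set $\mathcal C\{v,U(v)+h\}$ contains a valley on which the minimum of $U$ is at most $U(v)$.* Let $w$ minimise $U$ on this set. By (15), the set contains $\mathcal C\{w,U(w)+h\}$, so $w$ is a bottom. Note that every bottom is a local minimiser of $U$.

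**(V2)** *Valleys that meet coincide.* Let their bottoms be $v$ and $w$, with $U(w)\le U(v)$. By (15), $w$ lies in the valley of $v$. Thus $U(w)=U(v)$, and (15) makes the valleys equal. The bottoms lying in a valley are exactly the minimisers of $U$ on it.

**(V3)** *Only finitely many valleys meet $\mathcal V_a$.* Otherwise, bottoms $z_k$ of distinct valleys would converge in $\mathcal V_a$. Then $H(z_k,z_{k+1})-U(z_k)\to0$, contradicting (V2).

Choose a bottom $w_j$ in each valley $A_j$, and put $u_j=U(w_j)$.

**(V4)** *There are $b_j>u_j+h$ such that the sets $\tilde A_j=\mathcal C(w_j,b_j)$ are disjoint and $U>u_j+h/2$ on $\tilde A_j\setminus A_j$.* The function $G(w_j,\cdot)$ exceeds $u_j+h$ on the compact set $\mathcal V_{u_j+h/2}\setminus A_j$ and at each $w_l$ with $l\ne j$. By (V3), it exceeds $u_j+h+1$ at all but finitely many $w_l$. Its infimum over all these points is therefore larger than $u_j+h$. Take $b_j$ strictly in between. Then $G(w_j,w_l)>\max(b_j,b_l)$ for $l\ne j$, which gives disjointness by (15).

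It follows from (13) that $\|q_n(\cdot|\tilde A_j)-q_n(\cdot|A_j)\|\to0$.

**(V5)** *There is one valley if and only if $h\ge D$. All $u_j$ vanish if and only if $h\ge D_0$.* If $h\ge D$, every valley contains $\mathcal V_0$, so they all coincide. If $h<D$, there are $v,w$ with $G(v,w)>\max\{U(v),U(w)\}+h$. The sets $\mathcal C\{v,U(v)+h\}$ and $\mathcal C\{w,U(w)+h\}$ are then disjoint, and each contains a valley. Finally, $h\ge D_0$ means that every $\mathcal C\{v,U(v)+h\}$ meets $\mathcal V_0$. By (V1), this holds exactly when every valley does.

**(V6)** *The set $\mathcal H$ is countable and lies in $(0,D]$.* Each local minimum value of $U$ is the infimum of $U$ on a member of a countable base, so there are countably many such values. On the set where $G(v,w)>\max\{U(v),U(w)\}$, the function $G$ is locally constant, so it too takes countably many values. For the upper bound, apply (15) with $z\in\mathcal V_0$ to obtain $G(v,w)\le D+U(v)$ whenever $U(w)\le U(v)$.

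**(V7)** *If $h\notin\mathcal H$, then for each $v$ there is $j=j(v)$ with $u_j\le U(v)$ and $G(v,w_j)<U(v)+h$.* By (V1), this holds with the last inequality weakened to $\le$. If $v$ is a local minimiser, equality is excluded because $h\notin\mathcal H$. Otherwise, choose $v'$ near $v$ with $U(v')<U(v)$ and $H(v,v')<U(v)+h$, and apply the weak form to $v'$.

In (V7), if $u_{j(v)}=U(v)$ then $v$ is a bottom of $A_{j(v)}$. Conversely, if $v$ is a bottom of $A_l$ then $j(v)=l$.

### A-2: Locally uniform Chernoff bounds

The following is the argument of Chernoff (1952), made uniform over $L^1$ neighbourhoods.

**Lemma 1** *Let $v,w\in\mathcal V$ and let $b$ be finite.*

*(a) If $b>H(v,w)$, there is $n_0$ such that $\int\min(v'^{\otimes n},w'^{\otimes n})\ge e^{-nb}$ for all $n\ge n_0$ and all $(v',w')$ in a fixed neighbourhood of $(v,w)$.*

*(b) If $b<H(v,w)$, there are sets $R_n\subset\mathsf X^n$ such that $\int_{R_n}v'^{\otimes n}\le e^{-nb}$ and $\int_{R_n^c}w'^{\otimes n}\le e^{-nb}$ for all $n$ and all $(v',w')$ in a fixed neighbourhood of $(v,w)$.*

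*Proof.* (a) Choose $\eta>0$ with $H(v,w)<b-3\eta$. Put

$$E_L=\{vw>0,\ |\log(v/w)|\le L\},\qquad\Lambda_L(\lambda)=\int_{E_L}v^\lambda w^{1-\lambda}.$$

As $L\to\infty$, $\Lambda_L(\lambda)\to\int v^\lambda w^{1-\lambda}$ uniformly on $(0,1)$, since the integrand is at most $v+w$. Each $\Lambda_L$ is smooth on $[0,1]$. We may therefore fix $L$ with $\min_{[0,1]}\Lambda_L>e^{-(b-3\eta)}$.

Let $\lambda\in[0,1]$ attain this minimum, and define the probability density $\nu=1_{E_L}v^\lambda w^{1-\lambda}/\Lambda_L(\lambda)$. The derivative $\chi=(\log\Lambda_L)'(\lambda)=\int\nu\log(v/w)$ satisfies $(1-\lambda)\chi\ge0$ and $\lambda\chi\le0$. Hence both

$$\int\nu\log(\nu/v)=-(1-\lambda)\chi-\log\Lambda_L(\lambda)\quad\text{and}\quad\int\nu\log(\nu/w)=\lambda\chi-\log\Lambda_L(\lambda)$$

are less than $b-3\eta$. Both $\log(\nu/v)$ and $\log(\nu/w)$ are bounded on $E_L$.

Let $F=\{v'\ge e^{-\eta}v,\ w'\ge e^{-\eta}w\}$. Since $\nu\le C\min(v,w)$,

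$$\int_{F^c}\nu\le C\,\frac{\|v-v'\|_1+\|w-w'\|_1}{1-e^{-\eta}}.$$

Let $\nu'$ be $\nu$ conditioned on $F$. For $(v',w')$ near $(v,w)$, the functions $\ell_1=\log(\nu'/v)$ and $\ell_2=\log(\nu'/w)$ are bounded by a fixed $C$ on $\{\nu'>0\}$, and their $\nu'$-means are at most $b-2\eta$. Put $S_r=\sum_k\ell_r\{x(k)\}$, with the $x(k)$ drawn independently from $\nu'$. Each $S_r$ has standard deviation at most $Cn^{1/2}$, so Jensen's inequality gives

$$\int\min(v'^{\otimes n},w'^{\otimes n})\ge e^{-n\eta}\,E\,e^{-\max(S_1,S_2)}\ge\exp(-nb+n\eta-2Cn^{1/2}).$$

This proves (a).

(b) Choose $\lambda\in(0,1)$ with $\int v^\lambda w^{1-\lambda}<e^{-b}$. Let $\psi$ be $\log(w/v)$ truncated to $[-L,L]$, with value zero where $v=w=0$. The functions $ve^{(1-\lambda)\psi}$ and $we^{-\lambda\psi}$ are at most $\max(v,w)$, and both tend to $v^\lambda w^{1-\lambda}$ as $L\to\infty$. Fix $L$ so that both have integral less than $e^{-b}$. Since $\psi$ is bounded, the same holds with $v,w$ replaced by nearby $v',w'$ and $\psi$ unchanged. Take $R_n=\{\mathbf x:\sum_k\psi\{x(k)\}\ge0\}$ and apply Markov's inequality. ∎

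### A-3: Kernel bounds (7) and (8)

Put $\Delta(\theta)=\int\{f(\theta)-E(f|\mathbf x)\}^2v_\theta^{\otimes n}(\mathbf x)\,d\mathbf x$, so that $\int\Delta\,dm=\mathcal E_n(f)$. Adding and subtracting $E(f|\mathbf x)$ gives

$$\{f(\theta)-f(\theta')\}^2\int\min(v_\theta^{\otimes n},v_{\theta'}^{\otimes n})\le2\Delta(\theta)+2\Delta(\theta').$$

If $G(v,w)<b$, choose a chain $v_0,\dots,v_k$ from $v$ to $w$ with all $H(v_{r-1},v_r)<b$. Take open neighbourhoods $O_r$ of $v_r$, of finite measure, such that Lemma 1(a) holds on each $O_{r-1}\times O_r$. For large $n$ and $\theta_r\in O_r$, the Cauchy–Schwarz inequality yields

$$\{f(\theta_0)-f(\theta_k)\}^2\le4k\,e^{nb}\sum_{r=0}^k\Delta(\theta_r).$$

Integration over $O_0\times\dots\times O_k$ proves (7).

For (8), put $P(B,\mathbf x)=\int_Bv_\theta^{\otimes n}(\mathbf x)\,m(d\theta)$. Then

$$Q_n(B,B')=\int\frac{P(B,\mathbf x)P(B',\mathbf x)}{P(\Theta,\mathbf x)}\,d\mathbf x\le\int\min\{P(B,\mathbf x),P(B',\mathbf x)\}\,d\mathbf x.$$

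The set where the denominator is zero or infinite carries no $M_n$-mass and is omitted. By Appendix A-1, $(A\cap\mathcal V_{b'})\times(\mathcal V_{b'}\setminus A)$ is compact, and $H>b$ on it. Cover it by finitely many rectangles $O\times O'$, with sides of finite measure, on which Lemma 1(b) holds. Splitting the last integral over $R_n$ and $R_n^c$ gives

$$Q_n(O,O')\le\{m(O)+m(O')\}e^{-nb}.$$

Viewed as a measure on $\Theta^2$, $Q_n$ has both marginals equal to $m_n$. The rest of $A\times A^c$ therefore has mass at most $2m_n(U>b')$, and (12) completes the proof.

### A-4: Bounds (9) and (10), and trapping

Write $\kappa_n=\kappa_n^a$. This measure is $K_n$-invariant, and its density with respect to $q_1$ is $e^{(n-1)(a-U)}$. The density is nondecreasing in $n$ on $\{U\le a\}$ and decreasing on $\{U>a\}$. Hence, for $n\le n'$,

$$(\kappa_n-\kappa_{n'})^+(\Theta)=\kappa_n(U>a)-\kappa_{n'}(U>a). \tag{16}$$

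The first inequality in (9) is immediate. The second holds because a Markov kernel cannot increase the mass of the positive part of a signed measure. The third follows from (16) and $(\mu-\kappa_{n'})^+\le(\mu-\kappa_n)^++(\kappa_n-\kappa_{n'})^+$.

Dominated convergence gives $\kappa_n^a(U>a)\to0$ as $n\to\infty$. It also gives $\Phi_n^a(\mu)\to0$ as $a\to\infty$, provided that $n\ge2$ and $\mu\ll m$. Thus, by (9), for every $\epsilon>0$ there is $a>0$ such that

$$\Phi^a_{\gamma(i)}(\mu_i)\le\epsilon\qquad\text{for all large }i. \tag{17}$$

To prove (10), set $\sigma_k=\mu_k\wedge\kappa_{\gamma(k)}$. For $i>k$, let $\sigma_i$ be the restriction to $A$ of $(\sigma_{i-1}\wedge\kappa_{\gamma(i)})K_{\gamma(i)}$. By induction, $\sigma_i\le\kappa_{\gamma(i)}$, and $\sigma_i$ is dominated by the law of $\theta^{(i)}$ on the event that the chain has not left $A$. Mass is lost in three ways.

- The initial truncation removes $(\mu_k-\kappa_{\gamma(k)})^+(\Theta)$.
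- The truncation at iteration $i$ removes at most $(\kappa_{\gamma(i-1)}-\kappa_{\gamma(i)})^+(\Theta)$. By (16), these amounts sum to at most $\kappa_{\gamma(k)}(U>a)$.
- The restriction to $A$ at iteration $i$ removes at most $e^{a\gamma(i)}Q_{\gamma(i)}(A,A^c)$.

Adding the losses proves (10).

Now suppose that $\overline h\le h$, where $0<h<\infty$, and fix an $h$-valley $A_j$. Choose $a>u_j$ and $b'<b_j$ with $b'-a>h$. By (13), $q_n(\cdot|A_j)\le\kappa_n^a$ for large $n$, so $\Phi_n^a\{q_n(\cdot|A_j)\}\to0$. By (8), the terms of the series in (10) with $A=\tilde A_j$ are at most $Ce^{-(b'-a)\gamma(i)}$, which is summable. Therefore

$$\lim_{k\to\infty}\Pr\big\{\theta^{(i)}\in\tilde A_j\text{ for all }i\ge k\ \big|\ \theta^{(k)}\sim q_{\gamma(k)}(\cdot|A_j)\big\}=1. \tag{18}$$

For the chain started from $\mu_0$, define

$$\omega_j=\Pr\{\theta^{(i)}\in\tilde A_j\text{ for all large }i\}. \tag{19}$$

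By (V4), $\sum_j\omega_j\le1$. In a positive model, $\mu_k$ is equivalent to $m$ for each $k\ge1$. Then $q_{\gamma(k)}(\cdot|A_j)\ll\mu_k$, and (18) implies $\omega_j>0$.

### A-5: Relaxation within the valleys

**Lemma 2** *Let $\epsilon$ and $a$ satisfy (17). Let $h\in(0,\infty)\setminus\mathcal H$, and let $J$ be the finite set of indices of $h$-valleys with $u_j\le a$. Let $i\to\infty$ along a sequence on which $\liminf\log i/\gamma(i)\ge h$. Then there are integers $l=l(i)\in(i/2,i]$ and numbers $\beta_j=\beta_j(i)\ge0$ such that, uniformly over measurable $B\subset\Theta$,*

$$\mu_l(B)\ge\sum_{j\in J}\beta_j\,q_{\gamma(l)}(B|A_j)-o(1),\qquad\sum_{j\in J}\beta_j\ge1-2\epsilon-o(1). \tag{20}$$

*Proof. Step 1: a finite cover.* For $v\in\mathcal V_a$, take $j=j(v)\in J$ from (V7) and choose $b$ with $G(v,w_j)<b<U(v)+h$. Let $O_v$ and $O_v'$ be the neighbourhoods of $v$ and $w_j$ given by (7). Shrink $O_v$ so that $b-\inf_{O_v}U<h$, and so that

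- $O_v\subset A_j$ if $U(v)=u_j$ (type I);
- $\inf_{O_v}U>u_j$ if $U(v)>u_j$ (type II).

Select finitely many of these sets covering $\mathcal V_a$. For each $j\in J$, include enough type I sets of index $j$ to cover the compact set of bottoms of $A_j$. Let $B_j\subset A_j$ be the union of the selected type I sets of index $j$. Let $W_j$ be the intersection of all the selected $O_v'$ of index $j$, which is an open neighbourhood of $w_j$.

For bounded $f$, let $\alpha_j$ be the $m$-average of $f$ on $W_j$. By (7) and Jensen's inequality, there is $d\in(0,h)$ such that, for all selected $v$ and all large $n$,

$$\int_{O_v}(f-\alpha_{j(v)})^2\,dm_n\le Ce^{nd}\,\mathcal E_n(f). \tag{21}$$

*Step 2: an iteration with little entropy loss.* The schedule takes at most $\gamma(i)$ values on $(i/2,i]$. This interval therefore contains consecutive iterations $k+1,\dots,k+N$, with $N\ge i/\{2\gamma(i)\}$, on which $\gamma$ has a constant value $n$. Note that $n\to\infty$.

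Put $\sigma=\mu_k\wedge\kappa_n^a$. By (9) and (17), its mass is at least $1-\epsilon$ for large $i$. Let $\rho_r$ be the density of $\sigma K_n^r$ with respect to $m_n$. Then

$$\rho_r\le e^{na},\qquad\rho_{r+1}=E\{E(\rho_r|\mathbf x)\,|\,\theta\},\qquad\rho_rm_n\le\mu_{k+r}\quad(r\le N).$$

The entropies $I_r=\int\rho_r\log\rho_r\,dm_n$ lie in $[-1,na]$.

If $f\ge0$ and $Ef^2=1$, the bound $\log f\ge1-1/f$ gives $E(f^2\log f^2)\ge2(1-Ef)\ge\operatorname{var}f$. By homogeneity,

$$E(f^2\log f^2)-Ef^2\log Ef^2\ge\operatorname{var}f$$

for every bounded $f\ge0$. Apply this conditionally on $\mathbf x$ with $f=\rho_r^{1/2}$, and then apply Jensen's inequality conditionally on $\theta$. We obtain

$$I_r-I_{r+1}\ge\mathcal E_n(\rho_r^{1/2}).$$

Hence some $r\in\{1,\dots,N\}$ satisfies $\mathcal E_n(\rho_r^{1/2})\le(na+1)/N$. Put $l=k+r$, $\rho=\rho_r$ and $f=\rho^{1/2}$. Since $d<h$,

$$e^{nd}\mathcal E_n(f)\le2\gamma(i)\{a\gamma(i)+1\}e^{d\gamma(i)}/i\to0.$$

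*Step 3: the law at iteration $l$.* Since $\int f^2dm_n\le1$, (21) and the Cauchy–Schwarz inequality give

$$\int_{O_v}|\rho-\alpha_{j(v)}^2|\,dm_n\to0 \tag{22}$$

for each selected $v$. Put $\beta_j=\alpha_j^2m_n(B_j)$. By (22), $\beta_j\le1+o(1)$, so (13) gives $\alpha_j^2\le e^{nu_j+o(n)}$. It now follows from (12) and (22) that $\int_{O_v}\rho\,dm_n\to0$ for every selected type II set. As $\mu_l(U>a)\le\epsilon$,

$$1-2\epsilon\le\int_{\mathcal V_a}\rho\,dm_n\le\sum_{j\in J}\beta_j+o(1).$$

The $B_j$ are disjoint, so (22) also gives $\mu_l(B)\ge\sum_j\beta_jq_n(B|B_j)-o(1)$, uniformly in $B$. Finally, $A_j\setminus B_j$ is compact and contains no bottom. Thus $q_n(B_j|A_j)\to1$ by (13), and (20) follows. ∎

### A-6: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Fix $\epsilon>0$, choose $a$ as in (17), and apply Lemma 2 along all integers. For $j\in J$, write $\tilde q_n=q_n(\cdot|\tilde A_j)$. Invariance gives $\tilde q_nK_n\le\tilde q_n$ on $\tilde A_j$. By (8), (13) and $b_j>u_j+h$, there is $h'>h$ such that, for large $n$,

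$$\|\tilde q_nK_n-\tilde q_n\|=\frac{Q_n(\tilde A_j,\tilde A_j^c)}{m_n(\tilde A_j)}\le e^{-nh'}.$$

Consequently,

$$\|\tilde q_{\gamma(l)}K_{\gamma(l+1)}\cdots K_{\gamma(i)}-\tilde q_{\gamma(i)}\|\le\sum_{r>l}e^{-h'\gamma(r)}+\sum_{n=\gamma(l)}^{\gamma(i)-1}\|\tilde q_{n+1}-\tilde q_n\|.$$

The first sum is the tail of a convergent series. The second has a bounded number of terms by regularity, and each tends to zero by (13). By (V4), we may replace $\tilde A_j$ by $A_j$ at a cost of $o(1)$. Thus (20) yields, uniformly in $B$,

$$\mu_i(B)\ge\sum_{j\in J}\beta_j\,q_{\gamma(i)}(B|A_j)-o(1). \tag{23}$$

Define $\omega_j$ by (19). The Markov property at iteration $l$, with (18) and (20), gives $\omega_j\ge\beta_j-o(1)$ for $j\in J$. Hence $\sum_j\omega_j\ge1-2\epsilon$. The $\omega_j$ do not depend on $\epsilon$, so their sum is one.

Setting $\beta_j=0$ for $j\notin J$, we deduce that $\sum_j(\omega_j-\beta_j)^+\le2\epsilon+o(1)$. By (23), the norm in (11) is at most $2\epsilon+o(1)$, and $\epsilon$ is arbitrary. Positivity of the weights was proved in Appendix A-4. ∎

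*Proof of Theorem 2.* (a) Fix $\epsilon>0$ and choose $a$ as in (17). If $\underline h>D$, take $h\in(D,\underline h)$, so that $h\notin\mathcal H$ by (V6). In the other case, take $h\notin\mathcal H$ larger than $\max_{\mathcal V_a\times\mathcal V_a}G$, which is finite by continuity.

In both cases, exactly one valley $A$ meets $\mathcal V_a$. Every point of $\mathcal V_0$ is a bottom, so $A$ contains a neighbourhood of $\mathcal V_0$. By compactness it contains some $\mathcal V_\eta$ with $\eta>0$, and hence $q_n(A)\to1$. Lemma 2 now gives $\|\mu_l-q_{\gamma(l)}\|\le2\epsilon+o(1)$. By invariance,

$$\|\mu_i-q_{\gamma(i)}\|\le\|\mu_l-q_{\gamma(l)}\|+\sum_{n=\gamma(l)}^{\gamma(i)-1}\|q_{n+1}-q_n\|.$$

The sum tends to zero by regularity and (13), which proves (2).

(b) Take $h\in(\overline h,D)$. By (V5), there are two valleys $A_1$ and $A_2$. For large $k$, (18) shows that the chains started from $q_{\gamma(k)}(\cdot|A_1)$ and $q_{\gamma(k)}(\cdot|A_2)$ stay in $\tilde A_1$ and $\tilde A_2$ respectively, each with probability at least $5/6$. Their laws are always at distance at least $2/3$. One of them is therefore at distance at least $1/3$ from $q_{\gamma(i)}$ infinitely often.

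For the schedules (1), define $\gamma(0)$ by the same formula. The proof of (10) then applies with $k=0$. In the derivation of (18), both terms of the bound tend to zero as $\gamma_0\to\infty$, since $\gamma(0)\to\infty$ and $c(b'-a)>1$. The same conclusion follows.

(c) Take $h\in(D_0,\overline h)\setminus\mathcal H$, so that every $u_j$ is zero. Fix $\epsilon,\xi>0$ and apply Lemma 2 along a sequence on which $\log i/\gamma(i)\ge h$. Put $n=\gamma(l)$ and $\nu=\sum_{j\in J}\beta_jq_n(\cdot|A_j)$. By (13), $\nu\le\kappa_n^\xi$ for large $n$. By (20),

$$(\mu_l-\nu)^+(\Theta)=1-\nu(\Theta)+(\nu-\mu_l)^+(\Theta)\le2\epsilon+o(1).$$

Thus $\Phi_{\gamma(l)}^\xi(\mu_l)\le2\epsilon+o(1)$ along the sequence. The monotonicity in (9) then gives $\limsup_i\mu_i(U>\xi)\le2\epsilon$ along all integers. Since $\epsilon$ and $\xi$ are arbitrary, $U(\theta^{(i)})\to0$ in probability.

(d) Take $h\in(\overline h,D_0)$. By (V5), some $u_j$ is positive. By Appendix A-4, the chain eventually remains in $\tilde A_j$ with probability $\omega_j>0$. On that set, $p(\theta|y)\le e^{-u_j}p^*$. ∎

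### A-7: Proof of Proposition 1

(a) There is nothing to prove if $D=0$. Otherwise, let $0<h<D$, take two valleys with $u_1\ge u_2$, and put $A=\tilde A_1$. One of $A$ and $A^c$ has $\nu_n$-mass at least $1/2$. Since $Q_n$ is symmetric and $A_2\subset A^c$, (13) gives

$$Q_n(A,A^c)\ge\tfrac12M\delta^n\min\{m_n(A),m_n(A^c)\}\ge\delta^ne^{-nu_1-o(n)}.$$

By (8), the left side is at most $Ce^{-n(u_1+h)}$. Hence $h\le\log(1/\delta)$.

(b) Put $\eta=\min_xw(x)$, which we may assume positive. For $v\in\mathcal V$ and $0<\lambda<1$,

$$\sum_xv(x)^\lambda w(x)^{1-\lambda}\ge\eta^{1-\lambda}\Big\{\sum_xv(x)\Big\}^\lambda\ge\min\{\eta,e^{-U(v)}\}.$$

The chain $v,w,v'$ therefore gives $G(v,v')\le\max\{U(v),U(v'),\log(1/\eta)\}$, and so $D\le\log(1/\eta)$.

(c) The hypotheses make $\{v_\theta:\theta\in\Theta\}$ a dense subset of $\mathcal V$. Subdividing a continuous path finely, and using (14) with uniform continuity along the path, gives $G(v_\theta,v_{\theta'})\le\Gamma(\theta,\theta')$.

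For the reverse inequality, note that $\int\min(v^{\otimes n},w^{\otimes n})\le e^{-nH(v,w)}$. Lemma 1(a) therefore shows that $H$ is upper semicontinuous. If $G(v_\theta,v_{\theta'})<b$, we can thus find a chain $v_{\theta_0},\dots,v_{\theta_k}$ from $v_\theta$ to $v_{\theta'}$ whose heights are all less than $b$. For $0<\lambda<1$, concavity gives

$$e^{-b}<\int v_{\theta_{r-1}}^\lambda v_{\theta_r}^{1-\lambda}\le\exp\big[-U\{\lambda\theta_{r-1}+(1-\lambda)\theta_r\}\big].$$

So $U\le b$ on the polygonal path through the $\theta_r$, and $\Gamma(\theta,\theta')\le b$. The formula for $D$ follows from density and the continuity of $G$ and $U$. ∎
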